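# Failure of Sparse Radial Basis Function Networks on Fully Nonlinear Elliptic PDEs: A Sharp Regularity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse radial basis function (RBF) method of Shao, Pieper and Tian minimizes a squared PDE residual plus $\alpha$ times a network norm of order $s>d+2$. Their analysis leaves open whether it converges when the solution lies outside the network space and stability requires a residual norm stronger than $L^2$. We show that it need not. Consider Pucci's equation on the unit ball with a specific quadratic source, $d\ge5$, $s=d+2.01$ and a large ellipticity ratio. Global minimizers stay a fixed $L^1$ distance from the classical solution for every $\alpha$, with exact integration and on all fine Cartesian grids. For uniformly elliptic Dirichlet problems $E(x,\nabla^2u)=0$ on smooth domains in dimension $d\ge2$, with the standard loss and a fixed boundary weight, we identify the critical regularity
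$$t_*=\max\Big\{\frac{(d-2)(s-2)}{2s-d-4},\ \frac{(d-1)(s-2)}{2s-d-1}\Big\}.$$
With sufficiently fine quadrature, the method converges uniformly to every classical solution in $H^{2+t}$ with $t>t_*$. For every $0<t<t_*$, it fails for an equation with a $C^{2+t}$ solution that meets all the assumptions of the original analysis. A quadratic Sobolev penalty of the same order converges on some of these examples.

## 1 Introduction

This work determines how smooth the solution of a uniformly elliptic equation must be to guarantee convergence of the sparse RBF method of Shao et al. (2025). We study Dirichlet problems on a bounded smooth domain $D\subset\mathbb R^d$, $d\ge2$:
$$\mathcal E[u](x):=E(x,\nabla^2u(x))=0\quad\text{in }D,\qquad u=g\quad\text{on }\partial D.\tag{1.1}$$

The error analysis of Shao et al. (2025, Theorems 15 and 18) has two cases. In the first, the $L^2$ residuals in the loss control the error, and the method converges. In the second, only stronger residual norms control the error. This is the natural case for (1.1), because the Alexandrov–Bakelman–Pucci (ABP) estimate uses the norms of $L^d(D)$ and $L^\infty(\partial D)$. Here convergence is obtained when $u$ belongs to the network space. Their Remarks 16 and 19 leave open whether suitable parameters give convergence in general.

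Instability of the loss does not settle this question. The regularizer chooses among functions with small loss, and one might expect it to reject singular functions in favor of a classical solution. We show that it can do the opposite. A strong singularity at one point can cost less than a weak singularity spread over a surface or an open set.

*Structure of this section.* Section 1.1 describes the method and the results, and Section 1.2 reviews earlier work. Section 1.3 fixes the assumptions and notation, and Section 1.4 gives an outline.

### 1.1 Summary of approach and contributions

Fix $s>d+2$ and $\sigma_{\max}>0$. The features are
$$\varphi(x;y,\sigma)=(2\pi)^{-d/2}\sigma^{s-d}e^{-|x-y|^2/(2\sigma^2)},\qquad \operatorname{dist}(y,D)\le\sigma_{\max},\quad 0<\sigma\le\sigma_{\max}.$$
The network space $\mathcal V$ consists of the functions $v=\int\varphi(\cdot;\omega)\,d\mu(\omega)$ on $D$. Its norm is the least total variation of a representing measure $\mu$.

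For $h>0$, let $\nu_h=h^d\sum_{x\in h\mathbb Z^d\cap D}\delta_x$. Let $\nu_0$ be Lebesgue measure on $D$. The method minimizes
$$J_{\alpha,h}(v)=\tfrac12\|\mathcal E[v]\|_{L^2(\nu_h)}^2+L_\partial(v)+\alpha\|v\|_{\mathcal V}.\tag{1.2}$$
A *boundary penalty* is any functional $L_\partial:\mathcal V\to[0,\infty]$ that vanishes when $v=g$ on $\partial D$. The *standard* penalty is $\frac\lambda2\|v-g\|^2_{L^2(\nu_{\partial D})}$, where $\nu_{\partial D}$ is a positive measure, such as surface measure or a quadrature rule.

**Definition 1.** The method *fails* for a class of boundary penalties if, for every $A\ge1$, there are $c,h_0>0$ such that
$$J_{\alpha,h}(v)\le A\inf_{\mathcal V}J_{\alpha,h}\quad\Longrightarrow\quad\|v-u\|_{L^1(D)}\ge c$$
for all $v\in\mathcal V$, all $\alpha>0$, all $0\le h\le h_0$ and all penalties in the class.

Failure rules out every choice of $\alpha$, even one made with knowledge of $u$. Define
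$$t_D=\frac{(d-2)(s-2)}{2s-d-4},\qquad t_\partial=\frac{(d-1)(s-2)}{2s-d-1},\qquad t_*=\max\{t_D,t_\partial\},$$
$$t_H=\max\Big\{\frac{d-2}2,\ \frac{(d-1)(s-2)}{2s-1}\Big\}.$$
These numbers satisfy $t_H<t_*<d-1$. Our contributions are as follows.

- *Failure with polynomial data.* For a Pucci equation with a quadratic source, the method fails for the class of all boundary penalties (Theorem 10). With a large ellipticity ratio, this holds for every $s$ when $d\ge7$. For $s=d+2.01$, the value in the experiments of Shao et al. (2025), it holds for $d\ge5$.
- *A sharp threshold.* With the standard penalty and fixed $\lambda$, classical solutions in $H^{2+t}$ are recovered when $t>t_*$ (Theorem 13). For each $0<t<t_*$ there is a counterexample within the original assumptions (Theorem 16).
- *The effect of the boundary loss.* An $H^1(\partial D)$ penalty changes the threshold to $t_D$. No boundary penalty lowers it further.
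- *A price for sparsity.* With the kernel-method penalty $\alpha\|v\|_{H^s}^2$, the condition $t>t_H$ suffices. In every dimension $d\ge2$, this penalty therefore converges on some problems where the sparse method fails.

For $s=d+2.01$, the rounded thresholds are:

| $d$ | $t_D$ | $t_\partial$ | $t_*$ | $t_H$ |
|---|---|---|---|---|
| 2 | 0 | 0.400 | 0.400 | 0.286 |
| 3 | 0.997 | 1 | 1 | 0.667 |
| 4 | 1.995 | 1.714 | 1.995 | 1.092 |
| 10 | 7.992 | 6.919 | 7.992 | 4 |

### 1.2 Related studies

#### 1.2.1 Sparse RBF and kernel methods

The closest work is Shao et al. (2025). Its sequel, Shao et al. (2026), identifies the network space with the Besov space $B^s_{1,1}$. Batlle et al. (2025) prove convergence of kernel collocation for stable nonlinear equations whose solutions lie in the native space. Nakano (2026) proves convergence of residual methods for Hamilton–Jacobi–Bellman equations under native space or Sobolev regularity.

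#### 1.2.2 Stability of residual losses

Wang et al. (2022) construct functions with small $L^2$ loss and large error for a high-dimensional semilinear Bellman equation. For first-order equations, almost-everywhere solutions cause a related difficulty (Jimenez et al., 2026). See also Esteve-Yagüe et al. (2026) on when least squares solves a differential equation. Stability is available under the Cordes condition (Smears and Süli, 2014), or with losses based on the ABP estimate (Gallistl and Tran, 2024).

The singular solutions behind our examples are classical. The interior ones go back to Gilbarg and Serrin (1956) and Pucci (1966), and the boundary ones to Miller (1971) and Armstrong et al. (2012). The new step is a lower bound on the regularized objective for *every* network near the true solution. It shows that global minimizers are forced away from that solution.

#### 1.2.3 Oversmoothing regularization

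When $u\notin\mathcal V$, problem (1.2) is Tikhonov regularization with an oversmoothing penalty. Convergence is known under two-sided stability conditions (Hofmann and Mathé, 2018; Chen et al., 2020). Gerth et al. (2019) show that relying on incorrect conditional stability estimates can destroy convergence. The equation in Theorem 16 satisfies a global Lipschitz stability estimate in $W^{2,p}$.

### 1.3 Notation, assumptions and examples

Matrices are symmetric, $|H|$ is the Frobenius norm, and $H=H^+-H^-$ is the splitting into positive and negative parts.

**Assumption 2 (Uniform ellipticity).** The function $E$ is continuous for $x\in\overline D$, and there are $0<a_0\le a_1$ such that
$$a_0\operatorname{tr}Z\le E(x,H+Z)-E(x,H)\le a_1\operatorname{tr}Z\qquad\text{for all }Z\ge0.$$

**Example.** Pucci's maximal operator with ellipticity ratio $\Lambda>1$ is
$$\mathcal P(H)=\max_{I\le Z\le\Lambda I}\operatorname{tr}(ZH)=\operatorname{tr}H+(\Lambda-1)\operatorname{tr}H^+.$$

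We use the Evans–Krylov theorem in the following form (Caffarelli and Cabré, 1995, Chapters 6, 8 and 9; Silvestre and Sirakov, 2014). Let $F$ be convex and uniformly elliptic with $F(0)=0$, and let $f,g$ be smooth. The Dirichlet problem $F(\nabla^2v)=f$, $v|_{\partial D}=g$ has a unique viscosity solution, and it lies in $C^{2,\gamma}(\overline D)$ for some $\gamma>0$. The estimate is local. The norm on $D\cap B(x,\frac14)$ is bounded in terms of the ellipticity constants, $\sup|v|$, and $C^3$ bounds for $f$, $g$ and $\partial D$ in $B(x,\frac12)$. If $\nabla^2v$ stays in a compact set near which $F$ is smooth, Schauder estimates then bound all higher derivatives.

Throughout, $m=s-2$ and $n=\lceil s\rceil$. We write $C^\varrho=C^{k,\gamma}$ when $\varrho=k+\gamma$ with $0<\gamma\le1$. For a ball $B$, the ball $\theta B$ is concentric with $\theta$ times the radius. The smooth cutoff $0\le\chi\le1$ equals one for $|x|\le\frac12$ and zero for $|x|\ge1$. Constants $c,C$ do not depend on $\alpha$, $h$ or the length scales $r,\ell$.

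### 1.4 Outline of the paper

Section 2 proves the three theorems, and Section 3 discusses their scope. The appendices construct the boundary singularities, check the assumptions of Shao et al. (2025), and record a Besov embedding.

## 2 Theoretical framework

We first give an overview of the arguments.

- **Failure for Pucci's equation (Theorem 10, Section 2.3).** A network near $u$ must pass from a concave region to a nonconcave one. A quantitative maximum principle shows that this is expensive along many parallel lines. A singular solution avoids the transition at lower cost.
- **Convergence above the threshold (Theorem 13, Section 2.4).** We bound the Hessian on the ABP contact set. This allows an $L^2$ residual to replace the $L^d$ residual.
- **Failure below the threshold (Theorem 16, Section 2.5).** We construct an equation with a rough source that singular solutions do not see. Interior singularities give $t_D$, and boundary singularities give $t_\partial$.

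### 2.1 Local structure of the network space

We have the embeddings
$$B^s_{1,1}(D)\hookrightarrow\mathcal V\hookrightarrow C^{s-d}(\overline D).\tag{2.1}$$
The second is Proposition 6 of Shao et al. (2025). For the first, see Appendix C.

**Lemma 3.** Let $\beta<1$, $0<\ell\le1$ and $x_0\in\overline D$. Suppose that $v$ is smooth, $\|v\|_{L^1}\le C_0$, and $|\nabla^jv(x)|\le C_j(\ell+|x-x_0|)^{\beta-j}$ for all $j\ge1$. Then $\|v\|_{\mathcal V}\le C\ell^{\beta+d-s}$.

*Proof.* Integration gives $\|v\|_{W^{j,1}}\le C\ell^{\beta+d-j}$ for $j\ge d+2$. Since $d+2<s<n+1$, the space $B^s_{1,1}$ is a real interpolation space between $W^{d+2,1}$ and $W^{n+1,1}$. Apply (2.1). ∎

An *$r$-cube* is a set $Q=r(k+[0,1)^d)$ with $k\in\mathbb Z^d$. We denote by $Q^*$ the concentric cube of side $5r$. We extend each $v\in\mathcal V$ to $\mathbb R^d$ using a representing measure of mass at most $2\|v\|_{\mathcal V}$.

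**Lemma 4.** Let $v\in\mathcal V$ and $0<r\le1$. There are polynomials $P_Q$ of degree at most $n$ such that the errors $e_Q=\sup_{Q^*}|\nabla^2(v-P_Q)|$ satisfy
$$\sum_Qr^de_Q\le Cr^m\|v\|_{\mathcal V}.\tag{2.2}$$
Moreover, for $\zeta\in C_c^\infty(D)$ and $0\le h\le1$,
$$\Big|\int\zeta\,\Delta v\,d\nu_h-\int\zeta\,\Delta v\,dx\Big|\le C_\zeta h^m\|v\|_{\mathcal V}.\tag{2.3}$$

*Proof.* It suffices to treat one feature $\varphi$ of width $\sigma$ and then integrate against the measure.

If $\sigma<r$, take $P_Q=0$. The sum in (2.2) is at most $Cr^d\sigma^{s-d-2}\le Cr^m$. If $\sigma\ge r$, take the Taylor polynomial at the center of $Q$. The sum is then at most
$$Cr^{n-1}\sum_Qr^d\sup_{Q^*}|\nabla^{n+1}\varphi|\le Cr^{n-1}\sigma^{s-n-1}\le Cr^m.$$

If $\sigma<h$, both terms in (2.3) are $O(h^d\sigma^{s-d-2})=O(h^m)$. If $\sigma\ge h>0$, Poisson summation and $n>d$ bound their difference by $Ch^n\|\nabla^n(\zeta\Delta\varphi)\|_{L^1}\le Ch^n\sigma^{m-n}\le Ch^m$. ∎

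**Lemma 5.** There is $C_*\ge1$ such that the following holds for $r\ge C_*h$, polynomials $p$ of degree at most $n$, and $a\in\mathbb R$. If $Q$ is an $r$-cube with $Q^*\subset D$, then $\nu_h(Q)\asymp\nu_h(Q^*)\asymp r^d$ and
$$|a|+\sup_{Q^*}\big(|p|+r^2|\nabla^2p|\big)\le Cr^{-d}\int_Q\big|p+a\cos(2\pi x_1/r)\big|\,d\nu_h.\tag{2.4}$$
If $B(x,r)\subset D$, then
$$\int_{B(x,r)}p\,dy\le2\int_{B(x,r)}p^+\,d\nu_h.\tag{2.5}$$
The constants depend only on $d$ and $n$.

*Proof.* Rescale to $r=1$. For Lebesgue measure, (2.4) is equivalence of norms on a finite-dimensional space. Riemann sums converge uniformly on the unit sphere of that space as $h\to0$, for any offset of the grid. This gives (2.4) for small $h$.

The discrete Gram matrix of the polynomials on the unit ball also converges. Hence there is a polynomial $\psi$ with $\int p\,dy=\int p\psi\,d\nu_h$ on that ball for all $p$, and $\psi\to1$ uniformly. For small $h$ we have $0\le\psi\le2$, which gives (2.5). ∎

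The next lemma upgrades $L^1$ convergence to convergence of Hessians on most cubes. It needs only a one-sided bound on the equation.

**Lemma 6.** Let $u\in C^2(\overline D)$. Let $B\Subset D$ be a ball on which $E(x,H)\ge\operatorname{tr}H-\Delta u(x)$ for all $H$. Suppose that $r_j\to0$, $0\le h_j\le r_j/C_*$, $v_j\to u$ in $L^1(D)$, and
$$\|\mathcal E[v_j]\|_{L^2(\nu_{h_j})}+r_j^m\|v_j\|_{\mathcal V}\to0.$$
Then, for each $\varepsilon>0$, all but $o(r_j^{-d})$ of the $r_j$-cubes $Q\subset\frac12B$ satisfy $\sup_Q|\nabla^2(v_j-u)|\le\varepsilon$.

*Proof.* Drop the index and put $z=v-u$. Take $\zeta\in C_c^\infty(B)$ with $\zeta\ge0$ and $\zeta=1$ on $\frac78B$. By (2.3), integration by parts, and convergence of the Riemann sums of $\zeta\Delta u$, we have $\int\zeta\Delta z\,d\nu_h\to0$. The hypothesis gives $\Delta z\le\mathcal E[v]$, so $|\Delta z|\le2|\mathcal E[v]|-\Delta z$. Therefore $\int\zeta|\Delta z|\,d\nu_h\to0$.

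On an $r$-cube $Q\subset B$, the matrix $\nabla^2z$ is within $e_Q'=e_Q+\operatorname{osc}_Q\nabla^2u$ of a polynomial. By (2.2) and continuity of $\nabla^2u$, we have $\sum r^de_Q'\to0$. Inequality (2.4) gives
$$\int_Q|\Delta z|\,dx\le C\int_Q|\Delta z|\,d\nu_h+Cr^de'_Q.$$
Thus $\Delta z\to0$ in $L^1(\frac34B)$.

On $\frac34B$, split $z$ into the Newtonian potential of $\Delta z$ and a harmonic function. The weak $(1,1)$ Calderón–Zygmund estimate and the interior estimates for harmonic functions give $\int_{\frac12B}|\nabla^2z|^{1/2}dx\to0$. By equivalence of quasinorms on polynomials,
$$\sum_{Q\subset\frac12B}r^d\sup_Q|\nabla^2z|^{1/2}\le C\int_{\frac12B}|\nabla^2z|^{1/2}dx+C\sum_{Q\subset\frac12B}r^d(e_Q')^{1/2}.$$
The last sum tends to zero by the Cauchy–Schwarz inequality. Chebyshev's inequality finishes the proof. ∎

### 2.2 A criterion for failure

In this subsection $D$ is the unit ball, $g=0$, Assumption 2 holds, and $u\in C^2(\overline D)$ solves (1.1). We compare the cost of staying near $u$ with the cost of smoothing a singular solution.

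**Definition 7.** Let $a,b>0$. We say that $u$ *costs at least $(a,b)$* if, for some integer $N\ge2$, there are no sequences $v_j\in\mathcal V$, $r_j\in\{N^{-k}:k\ge1\}$ and $0\le h_j\le r_j/C_*$ such that
$$r_j\to0,\quad v_j\to u\text{ in }L^1,\quad\|\mathcal E[v_j]\|^2_{L^2(\nu_{h_j})}=o(r_j^a),\quad\|v_j\|_{\mathcal V}=o(r_j^{-b}).\tag{2.6}$$

**Lemma 8.** Suppose that $u$ costs at least $(a,b)$. Suppose that, uniformly over a class of boundary penalties and for all small $\alpha$ and $h$,
$$\inf J_{\alpha,h}\le C\min\{\alpha^\kappa,\ \alpha h^{-b'}\},\qquad\kappa>\frac a{a+b},\quad0<b'<b.$$
(The second entry is infinite when $h=0$.) Then the method fails for that class.

*Proof.* Otherwise there are $A$, parameters $\alpha_j>0$ and $h_j\to0$, penalties in the class, and $v_j\to u$ in $L^1$, such that the corresponding objectives satisfy $J_j(v_j)\le A\inf J_j$.

Suppose that $\alpha_j$ is bounded below along a subsequence. Since $J_j(0)\le C$, the $v_j$ are bounded in $\mathcal V$ along it. Weak-$*$ compactness of the representing measures gives $u\in\mathcal V$. The constant sequence $u$ then satisfies (2.6), a contradiction.

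Hence $\alpha_j\to0$. Let $r_j$ be the smallest power of $1/N$ that is at least $\max\{\alpha_j^{1/(a+b)},C_*h_j\}$. Then
$$\alpha_jr_j^{-b}\asymp\min\{\alpha_j^{a/(a+b)},\ \alpha_jh_j^{-b}\},\qquad\alpha_jr_j^{-b}\le r_j^a.$$
The hypothesis gives $J_j(v_j)=o(\alpha_jr_j^{-b})$. This implies (2.6), again a contradiction. ∎

**Lemma 9.** Suppose that $u$ is smooth near the origin. Let $w$ be smooth on $\overline D\setminus\{0\}$, with $\mathcal E[w]=0$ there and $w=0$ on $\partial D$. Suppose that $|\nabla^jw|\le C_j|x|^{\beta-j}$ for all $j\ge1$, where $2-d<\beta<1$. Then, for all boundary penalties and all small $\alpha$ and $h$,
$$\inf J_{\alpha,h}\le C\min\{\alpha^{\kappa_D},\ \alpha h^{-(s-d-\beta)}\},\qquad\kappa_D=\frac{d+2\beta-4}{s+\beta-4}.$$

*Proof.* For small $\ell$, put
$$w_\ell=\big(1-\chi(x/\ell)\big)w+\chi(x/\ell)\big(u-u(0)+w(\ell e_1)\big).$$
This function vanishes on $\partial D$ and satisfies $|\nabla^jw_\ell|\le C_j(\ell+|x|)^{\beta-j}$ for $j\ge1$. It is bounded in $L^1$ by the Poincaré inequality, so Lemma 3 applies.

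Its residual vanishes outside the annulus $\ell/2<|x|<\ell$ and is $O(\ell^{\beta-2})$ inside it. The annulus has $\nu_h$-measure at most $C\ell^d$, and it contains no grid point when $\ell\le h$. Hence
$$J_{\alpha,h}(w_\ell)\le C\ell^{d+2\beta-4}\mathbf 1_{\{\ell>h\}}+C\alpha\ell^{\beta+d-s}.$$
Take $\ell=\alpha^{1/(s+\beta-4)}$ or $\ell=h$. ∎

### 2.3 Pucci's equation with polynomial data

**Theorem 10 (Failure with polynomial data).** Let $d\ge5$, $s>d+2$, $\Lambda>1$ and $\beta=1-(d-1)/\Lambda$. Assume that
$$s(d+\beta-5)>(s-5)(4-\beta).\tag{2.7}$$
On the unit ball, the problem
$$\mathcal P(\nabla^2u)=4|x|^2-1\quad\text{in }D,\qquad u=0\quad\text{on }\partial D$$
has a unique solution $u\in C^2(\overline D)$. For this problem the method fails for the class of all boundary penalties.

**Remark 11.** For large $\Lambda$, condition (2.7) holds if $s(d-4)>3(s-5)$. This covers every $s$ when $d\ge7$, and $s=d+2.01$ when $d\ge5$. One explicit choice is $d=5$, $s=7.01$, $\Lambda=40$. The condition also holds for every $s$ when $d+2\beta\ge9$, for example when $\Lambda=3$ and $d\ge19$.

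*Proof.* Write $f=4|x|^2-1$ and $E(x,H)=\mathcal P(H)-f(x)$. The Evans–Krylov theorem gives $u$, and uniqueness makes it radial. Thus $\nabla^2u(0)=-I/d$. Choose a ball $B$ about the origin, of radius at most $\frac12$, on which $\nabla^2u\le-I/(2d)$. On $B$ we have $\Delta u=f$. So $u$ is smooth there, and $E(x,H)\ge\operatorname{tr}H-\Delta u(x)$.

*Step 1: a singular solution.* Define a radial function of $\xi=|x|$ by $w(1)=0$ and
$$w'(\xi)=-A_0\xi^{\beta-1}-\frac{\xi}{\Lambda+d-1}+\frac{4\xi^3}{3\Lambda+d-1}.$$
For large $A_0$ we have $w'<0<w''$ on $(0,1]$. Therefore
$$\mathcal P(\nabla^2w)=\Lambda w''+(d-1)w'/\xi=f,$$
and Lemma 9 applies. Condition (2.7) is equivalent to $\kappa_D>5/s$, and it implies $s-d-\beta<s-5$. By Lemma 8, it remains to show that $u$ costs at least $(5,s-5)$.

Suppose that (2.6) holds with these exponents and $N=2$. Drop the index and write $R=\mathcal E[v]$. Call an $r$-cube $Q$ *concave* if $\nabla^2v\le0$ on $Q$. Given a small fixed $\varepsilon>0$, call a cube with $Q^*\subset D$ *good* if
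$$e_Q\le\varepsilon r^2,\qquad\int_{Q^*}R^2\,d\nu_h\le\varepsilon^2r^{d+4},$$
and *bad* otherwise. By (2.2) and (2.6), the number of bad cubes is at most
$$C_\varepsilon\big(r^{s-d-4}\|v\|_{\mathcal V}+r^{-d-4}\|R\|^2_{L^2(\nu_h)}\big)=o(r^{1-d}).\tag{2.8}$$

*Step 2: if $Q$ is good and concave, then $Q+re_1$ is concave.* Put $p=\Delta P_Q-f$. On $Q$, concavity gives $R=\Delta v-f=p+O(e_Q)$. By (2.4),
$$\sup_{Q^*}\big(|p|+r^2|\nabla^2p|\big)\le C\varepsilon r^2.$$
In particular, $|\Delta v-f|\le C\varepsilon r^2$ on all of $Q^*$.

Fix a unit vector $e$ and put $q=\partial_{ee}P_Q$. On $Q^*$,
$$(\Lambda-1)(\partial_{ee}v)^+\le(\Lambda-1)\operatorname{tr}(\nabla^2v)^+=R-(\Delta v-f).$$
It follows that $r^{-d}\int_{Q^*}q^+\,d\nu_h\le C\varepsilon r^2$. For small $\varepsilon$ we also have $\Delta q=8+\partial_{ee}p\ge4$ on $Q^*$.

Let $x\in Q+re_1$. Then $B(x,r)\subset Q^*$. The mean value inequality and (2.5) give
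$$q(x)\le\frac1{|B(x,r)|}\int_{B(x,r)}q\,dy-\frac{2r^2}{d+2}\le C\varepsilon r^2-\frac{2r^2}{d+2}.$$
Thus $\partial_{ee}v(x)\le q(x)+e_Q<0$, provided $\varepsilon$ is small in terms of $d$, $n$ and $\Lambda$.

*Step 3: counting.* Since $r^m\|v\|_{\mathcal V}=o(r^3)$, Lemma 6 applies. It gives at least $cr^{-d}$ concave cubes in $\frac12B$. These lie in at least $cr^{1-d}$ distinct columns of cubes parallel to $e_1$.

In each such column, start at a concave cube in $\frac12B$ and move in direction $e_1$ to the first cube contained in $\{x_1\ge\frac34\}$. For small $r$, every cube on this path satisfies $Q^*\subset D$. If all of them were good, Step 2 would make the last one concave. On that cube $R\le-f\le-\frac54$, so it cannot be good.

Each of these columns therefore contains a bad cube. This contradicts (2.8). ∎

### 2.4 Convergence above the threshold

Here $D$ is any bounded smooth domain, and norms refer to Lebesgue or surface measure.

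**Proposition 12.** Let Assumption 2 hold, let $u\in C^2(\overline D)$ solve (1.1), and let $\varrho>2$. Suppose that $\|v_j\|_{C^\varrho}\le M_j$ with $M_j\ge1$, and
$$\|\mathcal E[v_j]\|^2_{L^2(D)}\,M_j^{(d-2)/(\varrho-1)}\to0.$$
Suppose also that
$$\|v_j-g\|^2_{L^2(\partial D)}\,M_j^{(d-1)/\varrho}\to0\qquad\text{or}\qquad\|v_j-g\|^2_{H^1(\partial D)}\,M_j^{(d-2)/\varrho}\to0.$$
Then $v_j\to u$ uniformly.

*Proof.* Drop the index and write $R=\mathcal E[v]$.

*Step 1: the boundary.* On a boundary patch of radius $\ell$, the function $v-g$ is within $C(M\ell^\varrho+\ell)$ of a polynomial of degree less than $\varrho$ in local coordinates. Equivalence of norms gives
$$\|v-g\|_{L^\infty(\partial D)}\le C\big(\ell^{-(d-1)/p}\|v-g\|_{L^p(\partial D)}+M\ell^\varrho+\ell\big).$$
In the first case take $p=2$. In the second take $p=2(d-1)/(d-2)$, with $p=\infty$ if $d=2$, so that $H^1(\partial D)\hookrightarrow L^p(\partial D)$. Choosing $\ell=\varepsilon M^{-1/\varrho}$ with $\varepsilon$ arbitrarily small shows that $\|v-g\|_{L^\infty(\partial D)}\to0$.

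*Step 2: the contact set.* Suppose that $S=\|v-u\|_\infty\ge S_0>0$ along a subsequence. Constants may now depend on $S_0$. Choose the sign of $z=\pm(v-u)$ so that $\min z=-S$. With $\mathcal M(H)=a_0\operatorname{tr}H^+-a_1\operatorname{tr}H^-$, ellipticity gives $\mathcal M(\nabla^2z)\le|R|$.

Let $\Gamma$ be the set of points where $z(x)-p\cdot x$ attains its minimum over $\overline D$ for some vector $|p|\le S/(4\operatorname{diam}D)$. On $\Gamma$ we have $z\le-3S/4$, while eventually $|z|\le S/2$ on $\partial D$. Interpolation gives $\|\nabla z\|_\infty\le C(1+S)M^{1/\varrho}$. Hence, for some $c_0\in(0,1]$,
$$\operatorname{dist}(\Gamma,\partial D)\ge c_0M^{-1/\varrho}\ge\ell:=c_0M^{-1/(\varrho-1)}.$$
On $\Gamma$ we have $\nabla^2z\ge0$, and so $|\nabla^2z|\le C|R|$. As in the proof of the ABP estimate, the area formula gives
$$S^d\le C\int_\Gamma\det\nabla^2z\,dx\le C\|R\|_{L^2}^2\sup_\Gamma|\nabla^2z|^{d-2}.\tag{2.9}$$

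*Step 3: the Hessian on the contact set.* Every polynomial $T$ of degree less than $\varrho$ with $T(0)=0$ satisfies
$$|\nabla^2T(0)|\le C\Big(\sup_{B(0,1)}T^-+\|\mathcal M(\nabla^2T)^+\|_{L^2(B(0,1))}\Big).\tag{2.10}$$
Indeed, the right side is continuous and positively homogeneous on a finite-dimensional space. By the strong minimum principle, it vanishes only for $T=0$.

For $x_0\in\Gamma$ and $|y|<1$, define, with the same sign as in $z$,
$$Z(y)=\pm\ell^{-2}\big(v(x_0+\ell y)-v(x_0)-\ell\nabla v(x_0)\cdot y\big).$$
Since $z$ lies above its tangent plane at $x_0$ and $u\in C^2$, we have $Z\ge-C$. Also $\mathcal M(\nabla^2Z)\le|R(x_0+\ell y)|+C$. The Taylor polynomial of $Z$ at zero approximates it in $C^2$ to within $CM\ell^{\varrho-2}\le C/\ell$. Applying (2.10) to this polynomial gives
$$|\nabla^2z(x_0)|\le C\big(\ell^{-1}+\ell^{-d/2}\|R\|_{L^2}\big).$$
Put $\delta=\ell^{2-d}\|R\|_{L^2}^2$, which tends to zero by hypothesis. Then (2.9) gives $S^d\le C\delta(1+\sqrt\delta)^{d-2}\to0$, a contradiction. ∎

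**Theorem 13 (Convergence).** Let Assumption 2 hold, and let $u\in C^2(\overline D)\cap H^{2+t}(D)$ solve (1.1). Fix $\lambda>0$ and let $\nu_{\partial D}$ be surface measure. Minimizers of $J_{\alpha,0}$ converge uniformly to $u$ as $\alpha\to0$ in each of the following cases.

1. The boundary penalty is standard and $t>t_*$.
2. The boundary penalty is $\frac\lambda2\|v-g\|^2_{H^1(\partial D)}$ and $t>t_D$.
3. The boundary penalty is standard, the minimization is over $H^s(D)$ with regularizer $\alpha\|v\|_{H^s}^2$, and $t>t_H$.

The same holds for empirical minimizers with weak-$*$ convergent positive quadratures, provided these are fine enough in terms of $\alpha$.

*Proof.* Since $t_*<m$, we may assume $t<m$. Extend $u$ to $H^{2+t}(\mathbb R^d)$, and let $u^r$ be its Fourier truncation to frequencies at most $1/r$. Then
$$\|u-u^r\|_{H^2}\le Cr^t,\qquad\|u^r\|_{\mathcal V}+\|u^r\|_{H^s}\le C\|u^r\|_{B^s_{2,1}}\le Cr^{t-m}.$$
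Define $r$ by $\alpha=r^{m+t}$ in cases 1 and 2, and by $\alpha=r^{2m}$ in case 3. By the trace theorem and comparison with $u^r$, the minimum is $O(r^{2t})$. A minimizer therefore has loss $O(r^{2t})$ and regularizing norm $O(r^{t-m})$.

Apply Proposition 12 with $M=Cr^{t-m}$. For $q\ge0$,
$$r^{2t}M^q\to0\quad\Longleftrightarrow\quad t>\frac{qm}{2+q}.$$
In cases 1 and 2 take $\varrho=s-d$. The exponents $q=(d-2)/(\varrho-1)$ and $q=(d-1)/\varrho$ give $t_D$ and $t_\partial$. The exponent $(d-2)/\varrho$ for the $H^1$ penalty is no larger than the interior one. In case 3, Sobolev embedding allows any $\varrho<s-d/2$, which gives $t_H$.

For fixed $\alpha$, the empirical minimizers and $u^r$ lie in a fixed ball of the regularizing norm. The integrands of the loss are uniformly bounded and equicontinuous over that ball. For fine quadratures, the empirical and exact losses thus differ there by at most $r^{2t}$. The same bounds and conclusion follow. ∎

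### 2.5 Failure below the threshold

Let $D$ be the unit ball again. The assumptions of Shao et al. (2025) require a differentiable nonlinearity, so we smooth $\mathcal P$. We borrow the smoothing of support functions from Schneider (2014, Section 3.4).

Let $\Lambda>d-1$. Let $\pi$ be a smooth probability density on the symmetric matrices that depends only on $|Z|$ and is supported in $|Z|\le1/(4\Lambda\sqrt d)$. Put
$$G(H,\tau)=\int\mathcal P(H+\tau Z)\,\pi(Z)\,dZ,\qquad F(H)=G(H,|H|),\qquad\widetilde F(H)=G(H,\vartheta(|H|)).$$
Here $\vartheta$ is smooth, even, convex and positive, with $\vartheta(\tau)=|\tau|$ for $|\tau|\ge1$.

The function $G$ is jointly convex, and it is smooth for $\tau>0$. It is even and $\frac14$-Lipschitz in $\tau$, and hence nondecreasing for $\tau\ge0$. These facts give the following properties.

- Both $F$ and $\widetilde F$ are convex, rotation invariant, and uniformly elliptic with constants $\frac34$ and $\Lambda+\frac14$.
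- Both are at least $\mathcal P(H)\ge\operatorname{tr}H$. Both equal $\operatorname{tr}H$ when $|H+I|\le\frac14$, since every matrix in the integral is then negative definite.
- $F$ is positively homogeneous of degree one and smooth away from zero.
- $\widetilde F$ is smooth everywhere and equals $F$ for $|H|\ge1$.

**Lemma 14.** There are $\beta\in[1-\frac{d-1}\Lambda,1)$ and a smooth radial function $w$ on $\overline D\setminus\{0\}$, vanishing on $\partial D$, such that
$$F(\nabla^2w)=-d,\qquad\Delta w\le-d-1,\qquad|\nabla^jw|\le C_j|x|^{\beta-j}\quad(j\ge1).$$

*Proof.* Define $k(y)$ by $F(\operatorname{diag}(k,-1,\dots,-1))=-dy$. By ellipticity, $k$ is smooth and strictly decreasing, with $k(1)=-1$ and $k(0)>0$. Since $F\ge\mathcal P$, we have $k(0)\le(d-1)/\Lambda$. Set $\beta=1-k(0)\in(0,1)$.

On $(0,1]$, solve
$$\xi y'=y\,(1+k(y)),\qquad y(1)=y_1:=\beta/(d+1).$$
Then $0<y\le y_1\xi^{1+k(y_1)}$, and the exponent is positive. So $k(y)-k(0)$ is integrable against $d\xi/\xi$, and $y\asymp\xi^{2-\beta}$. Differentiating the equation gives $(\xi\partial_\xi)^j(1/y)=O(1/y)$.

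Put $w'=-\xi/y$ and $w(1)=0$. The derivative bounds follow. The Hessian has the eigenvalue $k(y)/y$ once and $-1/y$ with multiplicity $d-1$. Hence $F(\nabla^2w)=-d$, and $\Delta w=(k(y)-d+1)/y\le-\beta/y\le-d-1$. ∎

The boundary counterpart is proved in Appendix A.

**Lemma 15.** Let $0<\eta_0<1$. For all large $\Lambda$ there are $\eta\in(0,\eta_0]$, a ball $B\Subset D\setminus\{0\}$ and an open cap $\Sigma\subset\partial D$ with the following property. For every $x_0\in\Sigma$ and every small $\ell$, there is $V\in C^\infty(\overline D)$ such that

1. $F(\nabla^2V)=-d$ in $D$, and $\Delta V\le-d-1$ in $B$;
2. $V=0$ on $\partial D\setminus B(x_0,C\ell)$;
3. $|\nabla^jV|\le C_j(\ell+|x-x_0|)^{-\eta-j}$ for all $j\ge0$.

The constants do not depend on $x_0$ or $\ell$.

**Theorem 16 (Sharpness of the threshold).** Let $d\ge2$, $s>d+2$ and $0<t<t_*$. There is a problem (1.1) on the unit ball, with $g=0$, that has the following properties.

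1. $E$ satisfies Assumption 2 and is convex and smooth in $H$. The solution $u$ lies in $C^{2+t}(\overline D)\cap H^{2+t}(D)$.
2. The problem satisfies all the assumptions placed on the PDE in the convergence analysis of Shao et al. (2025), namely their Assumptions 1–3, 9(2) and 12.
3. For each $\lambda_0<\infty$, the method fails for the class of standard penalties with $\lambda\nu_{\partial D}(\partial D)\le\lambda_0$.
4. If $t<t_D$, the method fails for the class of all boundary penalties.

**Remark 17.**

1. Under the original assumptions, the second-case bounds in Theorems 15 and 18 of Shao et al. (2025) cannot be replaced by any bound that always tends to zero.
2. For $d=2$ we have $t_D=0$. On the same equation, the $L^2$ boundary loss then fails while the $H^1$ boundary loss converges.
3. Part 4 and Theorem 10 also hold for the masked ansatz $v=(1-|x|^2)\tilde v$ with regularizer $\alpha\|\tilde v\|_{\mathcal V}$. Multiplication by the mask is bounded on $\mathcal V=B^s_{1,1}(D)$, and $w_\ell/(1-|x|^2)$ obeys the bounds of Lemma 3. The proof of Lemma 8 uses only the resulting upper bound on $J_{\alpha,h}(v)$.

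*Proof.* Increase $t$ slightly, preserving the strict inequalities, so that it is not an integer. It then suffices to obtain $u\in C^{2+t}$. We fix $\eta_0$ and $\Lambda$ in Step 3, in terms of $d,s,t$ only. Let $B$ be the ball of Lemma 15.

*Step 1: the equation.* For a large integer $N$, the Weierstrass function
$$W(y)=\sum_{k\ge1}N^{-kt}\cos(2\pi N^ky)$$
belongs to $C^t$ and satisfies $|W|\le1$. Take $\zeta\in C_c^\infty(B)$ with $\zeta\ge0$ and $\zeta=1$ on $\frac12B$. Put $f=\varepsilon\zeta(x)(2+W(x_1))$.

Let $\phi$ be smooth, convex and nonincreasing on $[0,\infty)$, with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. Define
$$E(x,H)=\widetilde F(H)+d+f(x)\,\phi\big(\widetilde F(H)-\operatorname{tr}H\big).\tag{2.11}$$
For small $\varepsilon$, the map $y\mapsto y+f(x)\phi(y)$ is convex with slope in $[0,1]$. Thus $E$ is convex in $H$, and $\nabla_HE$ is a convex combination of $I$ and $\nabla\widetilde F$. This gives Assumption 2. Moreover,
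$$E(x,H)\ge\operatorname{tr}H+d+f(x),\qquad\text{with equality if }|H+I|\le\tfrac14.\tag{2.12}$$

Let $u$ solve $\Delta u=-d-f$ with zero boundary values. Schauder estimates give $u\in C^{2+t}(\overline D)$, and $|\nabla^2u+I|\le\frac18$ for small $\varepsilon$. By (2.12), $\mathcal E[u]=0$. This proves part 1. Part 2 is checked in Appendix B.

If $F(H)=-d$, then $\operatorname{tr}H\le-d$ and so $|H|>1$. In that case $E(x,H)=f(x)\phi(-d-\operatorname{tr}H)$. The functions $w$ and $V$ of Lemmas 14 and 15 therefore have zero residual.

*Step 2: $u$ costs at least $(2t,m-t)$.* Let $r=N^{-k}$. On an $r$-cube, replace the terms of $W$ with index below $k$ by their Taylor polynomials of degree $n$. This gives
$$W(x_1)=\text{polynomial}+r^t\cos(2\pi x_1/r)+O(\delta_Nr^t),\qquad\delta_N=\sum_{i\ge1}\big(N^{-it}+N^{-i(n+1-t)}\big).$$
The implied constant does not depend on $N$, and $\delta_N\to0$ as $N\to\infty$.

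Suppose that (2.6) holds, and write $R=\mathcal E[v]$. By (2.12), Lemma 6 applies. So $|\nabla^2v+I|\le\frac14$ on at least $cr^{-d}$ cubes $Q\subset\frac12B$. On these cubes $R=\Delta v+d+f$, and (2.4) yields
$$\varepsilon r^t\le C\Big(r^{-d}\int_Q|R|\,d\nu_h+e_Q+\varepsilon\delta_Nr^t\Big).$$
Here $C$ depends only on $d$ and $n$. We choose $N$, before $\varepsilon$, so that $C\delta_N\le\frac12$. Absorbing the last term, summing over the cubes and using (2.2), we obtain
$$r^t\le C\big(\|R\|_{L^2(\nu_h)}+r^m\|v\|_{\mathcal V}\big)=o(r^t).$$
This is a contradiction.

*Step 3: comparison of costs.* We apply Lemma 8 with $a=2t$ and $b=m-t$. Direct calculation gives
$$t<t_D\iff\frac{2t}{m+t}<\frac{d-2}{s-3},\qquad t<t_\partial\iff\frac{2t}{m+t}<\frac{d-1}{s-1}.\tag{2.13}$$
Lemmas 9 and 14 provide the exponent $b'=s-d-\beta$. We have $b'<b$ exactly when $t<d-2+\beta$. This holds for large $\Lambda$, since $t<d-1$ and $\beta\to1$.

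Suppose that $t<t_D$. As $\Lambda\to\infty$, the exponent $\kappa_D$ tends to $(d-2)/(s-3)$. By (2.13), Lemma 8 applies to all boundary penalties. This proves part 4, and also part 3 in this case.

Otherwise $t<t_\partial$. Fubini's theorem gives
$$\int_\Sigma\nu_{\partial D}\big(B(x_0,C\ell)\big)\,dS(x_0)\le C\ell^{d-1}\nu_{\partial D}(\partial D).$$
So some $x_0\in\Sigma$ satisfies $\lambda\nu_{\partial D}(B(x_0,C\ell))\le C\lambda_0\ell^{d-1}$. For the corresponding $V$, Lemmas 3 and 15 give
$$J_{\alpha,h}(V)\le C\lambda_0\ell^{d-1-2\eta}+C\alpha\ell^{d-s-\eta}.$$
With $\ell=\alpha^{1/(s-1-\eta)}$, the right side is $O(\alpha^{\kappa})$, where
$$\kappa=\frac{d-1-2\eta}{s-1-\eta}.$$
For small $\eta_0$, (2.13) gives $\kappa>2t/(m+t)$. Lemma 8 now proves part 3. ∎

## 3 Conclusion and discussion

The second case of the convergence theory for sparse RBF networks cannot be completed under its stated assumptions. Over uniformly elliptic Dirichlet problems, the regularity that guarantees convergence is $2+t_*$ for the standard loss, and $2+t_D$ for the $H^1$ boundary loss. Below these values, a smoothed point singularity can be cheaper than every network near the true solution. Tuning $\alpha$ or refining the grid does not help. In dimension five and higher, this already occurs for Pucci's equation with polynomial data, under condition (2.7).

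The endpoint $t=t_*$ remains open. The threshold is sharp over the whole class of equations, and the ellipticity ratio in our examples grows as $t$ approaches it. The negative results concern global and near-global minimizers, with exact interior integration or Cartesian grids. They do not describe the iterates of a particular training algorithm, and they do not apply to the semilinear test problems of Shao et al. (2025). Natural next questions are the threshold for a fixed ellipticity ratio, and whether Pucci's equation with polynomial data can cause failure in dimension four.

## Appendix A. Boundary singularities

We prove Lemma 15. Since $F$ is rotation invariant, it suffices to treat one boundary point. Choose coordinates in which this point is the origin and $D=B(e_d,1)$.

*Step 1: the half-space solution.* We use Theorem 1 of Armstrong et al. (2012) for the half-space. For a uniformly elliptic, positively homogeneous $F$, it provides $\eta>0$ and a positive viscosity solution of $F(\nabla^2\Psi)=0$ in $\{x_d>0\}$. This solution is homogeneous of degree $-\eta$ and vanishes continuously on $\{x_d=0\}\setminus\{0\}$.

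By the Evans–Krylov theorem, $\Psi$ is $C^2$ up to the boundary away from zero. Hopf's lemma and homogeneity give
$$\Psi\asymp x_d|x|^{-1-\eta},\qquad\nabla\Psi\ne0.$$

A nonnegative function that is homogeneous of degree $-\eta<0$ has a positive Hessian eigenvalue wherever its gradient is nonzero. Indeed, Euler's identities give
$$x^T\nabla^2\Psi\,x=\eta(1+\eta)\Psi\ge0,\qquad\nabla^2\Psi\,x=-(1+\eta)\nabla\Psi\ne0,$$
and no negative semidefinite matrix satisfies both.

In particular $\nabla^2\Psi\ne0$, so $\Psi$ is smooth up to the boundary away from zero. Since $\mathcal P(\nabla^2\Psi)\le F(\nabla^2\Psi)=0$, homogeneity also gives
$$\Delta\Psi\le-c|x|^{-2-\eta}.\tag{A.1}$$

*Step 2: $\eta\le\eta_0$ for large $\Lambda$.* The observation above also applies to $\psi=x_d|x|^{-1-\eta_0}$. By compactness of the closed hemisphere, $F(\nabla^2\psi)\ge\mathcal P(\nabla^2\psi)>0$ for large $\Lambda$.

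Suppose that $\eta>\eta_0$, and let $\varepsilon>0$. For small $\delta$, we have $\psi\le\varepsilon\Psi+x_d$ on the boundary of $\{\delta<|x|<1,\ x_d>0\}$. The comparison principle gives the same inequality inside. Letting $\delta\to0$ and then $\varepsilon\to0$ gives $\psi\le x_d$ in the half-ball, which is false.

*Step 3: barriers.* Put $\Psi_\ell=\Psi(\cdot+\ell e_d)$ and $\delta(x)=\ell+|x|$. For $A_1\ge1$ and $\ell\le1$, let $V$ solve
$$F(\nabla^2V)=-d\quad\text{in }D,\qquad V=\chi\big(x/(A_1\ell)\big)\Psi_\ell\quad\text{on }\partial D.$$
Until $A_1$ is fixed, constants are independent of it.

The operator $F$ is subadditive and $F(-I)=-d$. So $\Psi_\ell+\frac12(1-|x-e_d|^2)$ is a supersolution, and it dominates $V$. Subadditivity also shows that
$$\underline V=\Psi_\ell-C_1A_1^{-1}\Psi_{A_1\ell}-C_1$$
satisfies $F(\nabla^2\underline V)\ge0$ for every $C_1>0$.

On $\partial D\cap\{|x|\le A_1\ell/2\}$ we have $\underline V\le\Psi_\ell=V$. On the rest of $\partial D$, using $x_d=|x|^2/2$ and $\eta<1$, we have
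$$\Psi_\ell\le C+C\ell|x|^{-1-\eta},\qquad\Psi_{A_1\ell}\ge cA_1\ell|x|^{-1-\eta}.$$
There $\underline V\le0\le V$ if $C_1$ is large. The comparison principle now gives
$$\delta^\eta|V-\Psi_\ell|\le C(\delta^\eta+A_1^{-1})\quad\text{in }D.\tag{A.2}$$

*Step 4: derivatives.* Fix $\bar x\in\overline D$ and put $\delta=\delta(\bar x)$. Consider $y\mapsto\delta^\eta V(\bar x+\delta y)$ for $|y|<\frac12$. This function is uniformly bounded by (A.2). Its right-hand side, domain and boundary values are uniformly smooth. The Evans–Krylov theorem bounds it in $C^{2,\gamma}$ on $|y|<\frac14$. Interpolating with (A.2), we obtain, for some $\gamma'>0$,
$$\delta^{2+\eta}|\nabla^2(V-\Psi_\ell)|\le C(\delta^\eta+A_1^{-1})^{\gamma'}.$$
By (A.1), we can fix $A_1$ large and $\delta_0\le\frac12$ small so that
$$\Delta V\le-c\,\delta^{-2-\eta}\le-d-1\qquad\text{where }\delta\le\delta_0.$$
Elsewhere $\Delta V\le F(\nabla^2V)=-d$. Thus $\delta^{2+\eta}\nabla^2V$ stays in a fixed compact set that avoids zero. Schauder estimates for the rescaled functions give property 3 of Lemma 15. Property 2 holds by construction.

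Finally, return to the original coordinates and fix $x_*\in\partial D$. Take $\Sigma=\partial D\cap B(x_*,\delta_0/4)$ and any ball $B\Subset D\cap B(x_*,\delta_0/4)$. For $x_0\in\Sigma$ and $\ell\le\delta_0/4$, we have $\ell+|x-x_0|\le\delta_0$ on $B$. This gives property 1. ∎

## Appendix B. Verification of the original assumptions

We prove part 2 of Theorem 16. Assumption numbers here refer to Shao et al. (2025).

The function (2.11) is smooth in $H$ with bounded gradient, and $|E(x,H)-E(y,H)|\le|f(x)-f(y)|$. This gives the continuity, differentiability and Hölder conditions of Assumptions 1, 3 and 12.

Fix $d<p<q<\infty$. Put $\mathcal R[v]=(\mathcal E[v],v|_{\partial D})$ and
$$\mathcal U=W^{2,p}(D),\qquad\mathcal F=L^p(D)\times W^{2-1/p,p}(\partial D).$$
Define $\mathcal U_o$ and $\mathcal F_o$ in the same way with $q$ in place of $p$. Smooth functions are dense in these spaces, and $\mathcal V\hookrightarrow\mathcal U_o\hookrightarrow\mathcal U$. We also have $\mathcal F_o\hookrightarrow\mathcal F\hookrightarrow L^2(D)\times L^2(\partial D)$. The Hölder and Gagliardo–Nirenberg inequalities give
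$$\|e\|_{\mathcal F}\le C\|e\|_{L^2\times L^2}^\theta\|e\|_{\mathcal F_o}^{1-\theta}$$
for small $\theta>0$. This is Assumption 9(2).

The map $\mathcal R$ is globally Lipschitz for both pairs of spaces, and $u\in\mathcal U_o$. Assumption 2 therefore reduces to the stability estimate
$$\|v-u\|_{\mathcal U}\le C\|\mathcal R[v]\|_{\mathcal F}\qquad\text{for all }v\in\mathcal U,\tag{B.1}$$
which also gives uniqueness.

We use the global $W^{2,p}$ estimate of Winter (2009, Section 4), combined with the ABP estimate. Let $\widetilde E(x,H)$ be uniformly elliptic and convex in $H$, with $\widetilde E(x,0)=0$. Suppose that $|\widetilde E(x,H)-\widetilde E(y,H)|\le\omega(|x-y|)|H|$ for a modulus of continuity $\omega$. Then every $z\in W^{2,p}(D)$ satisfies
$$\|z\|_{W^{2,p}}\le C\big(\|\widetilde E(\cdot,\nabla^2z)\|_{L^p}+\|z\|_{W^{2-1/p,p}(\partial D)}\big).$$

Take $\widetilde E(x,H)=E(x,\nabla^2u(x)+H)$. By (2.12), it equals $\operatorname{tr}H$ for $|H|\le\frac18$. Hence
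$$|\widetilde E(x,H)-\widetilde E(y,H)|\le C\big(|\nabla^2u(x)-\nabla^2u(y)|+|f(x)-f(y)|\big)\,|H|.$$
The estimate with $z=v-u$ is (B.1). ∎

## Appendix C. Besov embedding with restricted centers

Theorem 3 of Shao et al. (2026) states that, on a bounded Lipschitz domain, the Gaussian network space with centers anywhere in $\mathbb R^d$ equals $B^s_{1,1}(D)$, with equivalent norms. We show that restricting the centers does not change the space.

Features centered farther than $\sigma_{\max}$ from $D$ are bounded in every $C^k(\overline D)$. So each element of the unit ball of $B^s_{1,1}(D)$ is the sum of an element of a fixed ball of $\mathcal V$ and an element of a fixed compact set $\mathcal K\subset B^s_{1,1}(D)$.

The derivatives of one Gaussian with respect to its center span its polynomial multiples. Hence $\mathcal V$ is dense in $B^s_{1,1}(D)$, and $\mathcal K$ has a finite $\frac12$-net in $\mathcal V$. Every element of the unit ball is therefore within $\frac12$ of a network of norm at most $C$. Iterating on the remainder gives $\|v\|_{\mathcal V}\le2C\|v\|_{B^s_{1,1}(D)}$. ∎
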